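# Counterfactual Equalized Odds Without Identification: Doubly Robust Predictors and the Experiments They Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk assessment instruments predict what would happen without an intervention, so their error rates are counterfactual. Mishler, Kennedy and Chouldechova [10] achieve *counterfactual equalized odds* (cEO) by identifying these error rates, estimating them, and equalizing the estimates. We ask how much must be known about the error rates in order to equalize them.

We answer this question for convex sensitivity models. Two numbers govern the answer: the ratio of the two groups' counterfactual base rates, and the ratio of their complements. We construct predictors whose error rate differences factor exactly through the *product* of the errors in these ratios, and we prove a matching lower bound for all predictors. Given some identified signal, an informative predictor can guarantee exact cEO if and only if one of the ratios is identified.

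When the base rates are separated and the missing information must come from an experiment, the number of subjects needed to reach tolerance $\epsilon$ is $0$, $\Theta(1/\epsilon)$ or $\Theta(1/\epsilon^2)$. We give a criterion for each case and find the smallest loss compatible with the fast rate.

## 1 Introduction

A risk assessment instrument (RAI) tries to flag the people who would suffer an adverse outcome if nothing were done. Historical data hide that outcome for everyone who was treated. Mishler et al. [10] recover the error rates of a predictor under ignorability and positivity, and then equalize them with a linear program. Their bound on excess unfairness is the rate at which the error rates can be estimated.

The example that motivates their method suggests a different situation. A school district assigns tutors with probabilities that depend directly on which students would fail, and no deconfounding covariates are specified. What the example does specify is that tutoring works equally well in both groups. This does not identify the error rates. It does link the unknown part of one group to the unknown part of the other, and fairness concerns only differences between groups. Can the district equalize error rates that it cannot measure? If it must run an experiment, from how many students must it withhold tutoring?

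Our contributions are as follows. We define cEO relative to a sensitivity model (§2), discuss related work (§3), and formalize the tutoring example (§4). We then introduce *doubly robust predictors*, which satisfy cEO exactly if either of two ratios is guessed correctly (§5.1). We determine what must be identified for exact cEO (§5.2). We show that an experiment of size $m$ can yield unfairness of order $1/m$, characterize when this happens and at what loss, and prove that the rate is optimal (§5.3). Finally, we apply the results to two settings from [10] (§6).

## 2 Notation and fairness definitions

Let $A$, $D$ and $Y$ be a binary sensitive feature, decision and outcome, with potential outcomes $Y^0,Y^1$ and $Y=Y^D$. Both groups have positive probability, and $\mathbb E_a$ denotes expectation given $A=a$.

Let $W$ be the information available at runtime, including $A$. A *predictor* is a measurable function $h(W)\in[0,1]$ giving the probability of a flag. When $W=(A,S)$ for a binary score $S$, these are the derived predictors $S_\theta$ of [5, 10].

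A *candidate* is a function $\mu(W)\in[0,1]$ that might equal $\mathbb E[Y^0\mid W]$. Under $\mu$, the *need rate* and the counterfactual true and false positive rates of group $a$ are
$$
p_a(\mu)=\mathbb E_a[\mu],\qquad t_a(h,\mu)=\frac{\mathbb E_a[h\mu]}{p_a},\qquad f_a(h,\mu)=\frac{\mathbb E_a[h(1-\mu)]}{1-p_a}.
$$
Write $p=(p_0,p_1)$ and $J_a=t_a-f_a$. A predictor is *informative* under $\mu$ if $J_0$ and $J_1$ are nonzero.

**Definition 1.** The *error rate differences* are $\Delta^+=f_0-f_1$ and $\Delta^-=t_1-t_0$. The *unfairness* is $\mathrm{UF}(h,\mu)=\max\{|\Delta^+|,|\Delta^-|\}$. A predictor satisfies cEO under $\mu$ if $\mathrm{UF}(h,\mu)=0$.

For weights $w^+,w^-\in[0,1]$, the loss is
$$
L(h,\mu)=\sum_a\mathbb P(A=a)\{w^+(1-p_a)f_a+w^-p_a(1-t_a)\}.\tag{1}
$$
Let $L_{\rm const}(\mu)$ be the smallest loss of a constant predictor.

**Definition 2.** A *sensitivity model* $\mathcal M$ is the set of candidates compatible with the observational distribution and the analyst's assumptions. A quantity is *identified* if it is constant on $\mathcal M$.

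Except in Theorem 4, we treat $\mathcal M$ and the law of $W$ as known. We assume throughout:

**B1 (Convexity).** $\mathcal M$ is nonempty and convex, and $p(\mu)\in(0,1)^2$ for every $\mu\in\mathcal M$.

Convexity covers pointwise bounds on confounding, failures of positivity, linear moment restrictions, and combinations of these. The model may be infinite dimensional.

**Definition 3.** The *need ratio* is $R=p_0/p_1$ and the *complement ratio* is $Q=(1-p_0)/(1-p_1)$. For two pairs of need rates, the *ratio errors* are
$$
\delta_R(p,p')=p_0p_1'-p_1p_0',\qquad \delta_Q(p,p')=(1-p_0)(1-p_1')-(1-p_1)(1-p_0').
$$

Thus $\delta_R=0$ exactly when the pairs share a need ratio, and $\delta_Q=0$ exactly when they share a complement ratio.

## 3 Related work

### 3.1 Fairness under identification

Hardt et al. [5] introduced post-processing for equalized odds. Woodworth et al. [14] analyzed it in finite samples, obtaining unfairness of order $m^{-1/2}$ from $m$ labeled observations. Coston et al. [4] proposed counterfactual versions of the standard criteria. Mishler et al. [10] and Mishler and Kennedy [9] achieve such criteria at up to root-$n$ rates under ignorability and positivity. All of these guarantees are of first order in the error with which the constraints are estimated.

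### 3.2 Fairness under partial identification

Kallus and Zhou [6] showed that adjusting on censored data can leave residual unfairness. Bounds on disparities that are not identified appear in [2, 7, 11]. Rambachan et al. [11] also construct risk scores that are robust to confounding. Liu et al. [8] characterize a fairness-accuracy frontier under unrestricted selection, with fairness measured by statistical parity, which does not involve the missing outcome. To our knowledge, earlier work does not characterize the models in which cEO can be guaranteed, or obtain unfairness of second order in what is unidentified.

### 3.3 Ideas used here

Removing first-order dependence on a nuisance parameter is Neyman orthogonality [3]. Bonhomme and Weidner [1] choose estimators to minimize sensitivity to misspecification. We impose orthogonality on the deployed predictor, whereas the double robustness in [10] is a property of its estimator.

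The identity $\mathbb E_a[h]=f_a+J_ap_a$ underlies the prevalence correction of Rogan and Gladen [12]. The contrast between $R$ and $Q$ goes back to Sheps [13]. Our lower bounds use the algebra of Simpson's paradox and Le Cam's idea of contiguity.

## 4 Motivating example

Let $D=1$ denote tutoring and $Y=1$ failure. As in [10, §4], tutoring never hurts, and its *intervention strength* $s$ is common to both groups. We strengthen the second assumption to
$$
\mathbb P(Y^1=0\mid Y^0=1,D=1,W)=s<1.
$$
We assume nothing about how tutors were assigned.

Put $y_d(W)=\mathbb P(Y=1,D=d\mid W)$, which is observable. Since $y_1=(1-s)\,\mathbb P(Y^0=1,D=1\mid W)$, the sensitivity model is
$$
\mathcal M=\{y_0+\kappa y_1:\kappa\in I\},\qquad \kappa=1/(1-s),
$$
for an interval $I$. Every $\kappa\ge1$ with $\kappa y_1\le\mathbb P(D=1\mid W)$ fits the records equally well.

An experiment on $m$ students determines $s$ to within order $m^{-1/2}$. Equalizing the error rates at the estimated strength generally leaves differences of that order. We will instead make the two groups' error rates respond in the same way to an error in $s$.

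## 5 An optimal doubly robust predictor

### 5.1 Estimand

Fix *working need rates* $\tilde p\in(0,1)^2$ with $\tilde p_0\ne\tilde p_1$. They may be wrong, and they need not come from any candidate. Define the affine functions
$$
\alpha(\mu)=\frac{\delta_Q(\tilde p,p(\mu))}{\tilde p_0-\tilde p_1},\qquad \beta(\mu)=\frac{\delta_R(\tilde p,p(\mu))}{\tilde p_0-\tilde p_1}.
$$
By Cramer's rule, these are the unique solution of
$$
p_a(\mu)-\tilde p_a=\alpha\,\tilde p_a+\beta\,(1-\tilde p_a),\qquad a=0,1.\tag{2}
$$

**Definition 4.** A predictor $h$ is *doubly robust at $\tilde p$*, with *nominal rates* $\tilde f,\tilde t\in[0,1]$ and $\tilde J=\tilde t-\tilde f$, if for both groups and all $\mu\in\mathcal M$,
$$
\mathbb E_a[h]=\tilde f+\tilde J\tilde p_a,\qquad \mathbb E_a[h\mu]=\tilde t\,p_a(\mu)-\tilde J\,\tilde p_a\,\alpha(\mu).\tag{3}
$$

These constraints are linear in $(h,\tilde f,\tilde t)$, and constant predictors satisfy them. They can be checked without knowing which candidate is true.

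**Proposition 1.** *Under every $\mu\in\mathcal M$, a doubly robust predictor has*
$$
t_a=\tilde t-\tilde J\alpha\,\frac{\tilde p_a}{p_a},\qquad f_a=\tilde f-\tilde J\beta\,\frac{1-\tilde p_a}{1-p_a}.
$$

Propositions are proved in Appendix A and theorems in Appendix B. The rates in Proposition 1 can miss their nominal values at first order. The next theorem shows that the differences between groups are of second order, and that no informative predictor avoids this second-order term.

**Theorem 1 (Product formula).**

*(a) If $h$ is doubly robust at $\tilde p$, then under every $\mu\in\mathcal M$,*
$$
\Delta^-=\frac{\tilde J\,\delta_R\,\delta_Q}{(\tilde p_0-\tilde p_1)\,p_0p_1},\qquad
\Delta^+=-\frac{\tilde J\,\delta_R\,\delta_Q}{(\tilde p_0-\tilde p_1)(1-p_0)(1-p_1)},
$$
*where the ratio errors are evaluated at $(\tilde p,p(\mu))$.*

*(b) Let $h$ be any predictor, and let $\mu,\mu'\in\mathcal M$ have midpoint $\bar\mu$. Then*
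$$
\max_{\nu\in\{\mu,\bar\mu,\mu'\}}\mathrm{UF}(h,\nu)\ \ge\ \frac1{16}\,\min_a|J_a(h,\mu)|\;|\delta_R\,\delta_Q|,
$$
*where the ratio errors are evaluated at $(p(\mu),p(\mu'))$.*

Part (a) explains the name: cEO holds exactly if either working ratio is correct. Moreover, Definition 4 is the only way to remove the first-order term.

**Proposition 2.** *Let $\mu^\circ\in\mathcal M$ have unequal need rates. Suppose that for every $\mu\in\mathcal M$, both functions $r\mapsto\Delta^\pm(h,\mu^\circ+r(\mu-\mu^\circ))$ vanish at $r=0$ together with their first derivatives. Then $h$ is doubly robust at $p(\mu^\circ)$.*

The *nominal loss* is (1) evaluated at $(\tilde p,\tilde f,\tilde t)$. Our estimand is a solution of the linear program
$$
\Lambda(\tilde p)=\min\{\text{nominal loss}:\ 0\le h\le1,\ \ \tilde f,\tilde t\in[0,1],\ \text{ (3) holds}\}.\tag{4}
$$
The minimum is attained, since the feasible set is nonempty and weakly compact in $L^2\times\mathbb R^2$.

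Write $L_{\rm dr}(\mu)=\Lambda(p(\mu))$. By Proposition 1, this is the smallest true loss under $\mu$ among predictors that are doubly robust at $p(\mu)$.

### 5.2 Identification

Our constructions need some identified relationship between $W$ and $Y^0$.

**B2 (Identified signal).** There are bounded functions $g^0,g^1$ of $W$ such that, for both groups and all $\mu\in\mathcal M$,
$$
\mathbb E_a[g^1\mu]=\mathbb E_a[g^0(1-\mu)]=1,\qquad \mathbb E_a[g^0\mu]=\mathbb E_a[g^1(1-\mu)]=0.
$$

B2 holds if each group contains two subpopulations, defined by $W$, whose need rates are identified and different. In that case, take linear combinations of their indicators. In the tutoring model, B2 holds if $1,y_0,y_1$ are linearly independent within each group.

**Theorem 2 (Exact cEO).**

*(a) If a predictor satisfies cEO throughout $\mathcal M$ and is informative under some candidate, then $R$ or $Q$ is identified.*

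*(b) Under B2, if $R$ or $Q$ is identified, then some predictor is informative and satisfies cEO throughout $\mathcal M$.*

*(c) Suppose $R$ or $Q$ is identified, and let $\mu^\circ\in\mathcal M$ have unequal need rates. The predictors that satisfy cEO throughout $\mathcal M$ are exactly those that are doubly robust at $p(\mu^\circ)$.*

When neither ratio is identified, informative doubly robust predictors can still exist.

**Definition 5.** The groups are *coupled* if there is $C<\infty$ such that, for $a=0,1$ and all $\mu,\mu'\in\mathcal M$,
$$
|p_{1-a}(\mu)-p_{1-a}(\mu')|\le C\,\mathbb E_a|\mu-\mu'|.
$$

In words, either group's risk function stably determines the other group's need rate. An identified ratio implies coupling. So does a shared intervention strength, provided both groups have tutored failures.

**Proposition 3.**

*(a) If some doubly robust predictor has $\tilde J\neq0$, then the groups are coupled.*

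*(b) Suppose B2 holds and the groups are coupled. Then for every $\tilde p$ there is a bounded function $g_{\tilde p}$ solving (3) with $(\tilde f,\tilde t)=(0,1)$, and $\tilde p\mapsto g_{\tilde p}$ can be chosen locally Lipschitz in the supremum norm. In particular, for small $c>0$, the predictor $\frac12+c\,g_{\tilde p}$ is doubly robust with $\tilde J=c$.*

### 5.3 Estimation

An *experiment of size $m$* withholds treatment from $m$ randomly sampled units, giving independent draws of $(W,Y^0)$. A *learner* is a measurable, possibly randomized, rule that maps these draws to a predictor.

**B3 (Separated need rates).** For some $\gamma>0$, every $\mu\in\mathcal M$ has $p(\mu)$ in
$$
\mathcal P_\gamma=\{p\in[\gamma,1-\gamma]^2:|p_0-p_1|\ge\gamma\}.
$$

Compute each group's mean outcome in the experiment, using $\frac12$ for an empty group. Let $\hat p$ be a point of $\mathcal P_\gamma$ nearest to this pair, and let $\hat h$ solve (4) at $\tilde p=\hat p$. The experiment supplies only two averages, however large $\mathcal M$ is.

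**Theorem 3 (Unfairness and loss gap).** *Under B3, for every $\mu\in\mathcal M$ and $m\geq1$,*
$$
\mathbb E_\mu\,\mathrm{UF}(\hat h,\mu)\le\frac{4}{\gamma^3\,\mathbb P(A=0)\,\mathbb P(A=1)}\cdot\frac1m .
$$
*If also B2 holds and the groups are coupled, then*
$$
\sup_{\mu\in\mathcal M}\mathbb E_\mu\,|L(\hat h,\mu)-L_{\rm dr}(\mu)|=O(m^{-1/2}).
$$

In practice the sensitivity model is itself estimated, from $n$ observational records.

**Theorem 4 (Estimated sensitivity model).** *Assume B3, and let $W$ take finitely many values, each with positive probability. Suppose that*
$$
\mathcal M=\Big\{b_0+\sum_{i=1}^d\kappa_ib_i:\kappa\in K\Big\},
$$
*where $K\subset\mathbb R^d$ is convex with nonempty interior and $1,b_0,\dots,b_d$ are linearly independent within each group. Write (3) as $2(d+2)$ equations by matching coefficients of $\kappa$.*

*Suppose the numbers $\mathbb P(W=x)$ and $\mathbb P(W=x)b_i(x)$ are estimated with error $O_{\mathbb P}(\rho_n)$, where $\rho_n\to0$. Let $\hat h$ solve (4) at $\hat p$ with these estimates plugged in. Then*
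$$
\mathrm{UF}(\hat h,\mu)=O_{\mathbb P}(\rho_n+m^{-1}),\qquad L(\hat h,\mu)-L_{\rm dr}(\mu)=O_{\mathbb P}(\rho_n+m^{-1/2}).
$$

In the tutoring model these numbers are cell probabilities, so $\rho_n=n^{-1/2}$. An experiment of size $\sqrt n$ therefore recovers the root-$n$ unfairness rate of [10] without ignorability or positivity.

The next theorem shows that both the rate $1/m$ and the loss $L_{\rm dr}$ are optimal.

**Theorem 5 (Lower bounds).** *Let $\mu^\circ\in\mathcal M$ be bounded away from 0 and 1. For any sequence of learners $\hat h_m$, put*
$$
u_m=\sup_{\mu\in\mathcal M}\mathbb E_\mu\mathrm{UF}(\hat h_m,\mu),\qquad \ell=\limsup_m\mathbb E_{\mu^\circ}L(\hat h_m,\mu^\circ).
$$

*(a) If $\mu^\circ$ has unequal need rates and $\ell<L_{\rm dr}(\mu^\circ)$, then $\liminf\sqrt m\,u_m>0$.*

*(b) If neither ratio is identified and $\ell<L_{\rm const}(\mu^\circ)$, then $\liminf m\,u_m>0$.*

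*(c) If the need rates are equal under $\mu^\circ$ but not throughout $\mathcal M$, and $\ell<L_{\rm const}(\mu^\circ)$, then $\liminf\sqrt m\,u_m>0$.*

By part (a), any improvement on the root-$m$ rate requires loss at least $L_{\rm dr}$. Part (c) shows that B3 cannot simply be dropped: the possibility of equal need rates makes the problem harder.

We can now say how large an experiment is needed. Let $J(h,\mu)$ be the counterfactual true positive rate minus the counterfactual false positive rate in the whole population. Let $m^*(\epsilon,j)$ be the least $m\ge0$ for which some learner has $\mathbb E_\mu\mathrm{UF}\le\epsilon$ and $\mathbb E_\mu J\ge j$ under every $\mu\in\mathcal M$.

**Theorem 6 (Size of the experiment).** *Assume B2 and B3, and suppose some candidate in $\mathcal M$ is bounded away from 0 and 1. For each sufficiently small $j>0$, as $\epsilon\to0$,*
$$
m^*(\epsilon,j)=\begin{cases}
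0&\text{if $R$ or $Q$ is identified,}\\
\Theta(1/\epsilon)&\text{if neither is identified and the groups are coupled,}\\
\Theta(1/\epsilon^2)&\text{if the groups are not coupled.}
\end{cases}
$$

The three cases are exhaustive, so no other rate occurs under these assumptions.

## 6 Results

The calculations in this section are at the population level.

### 6.1 Tutoring

Suppose $I$ is a nondegenerate interval, both groups have tutored failures, and the assumptions of Theorem 6 hold. Since $p_a=\mathbb E_a[y_0]+\kappa\,\mathbb E_a[y_1]$, the need ratio is identified exactly when the *opportunity rates* $o_a=\mathbb P(D=1\mid Y^0=1,A=a)$ are equal. All three regimes occur:

- With a common strength and equal opportunity rates, no experiment is needed.
- With a common strength and neither ratio identified, $\Theta(1/\epsilon)$ students are needed.
- If the two groups' strengths vary freely, $\Theta(1/\epsilon^2)$ students are needed.

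Take the values of [10, §4] as working values: need rates $(0.4,0.2)$ and opportunity rates $(0.6,0.4)$. Let the working strength be $\frac12$. If the true strength is $s$ and $x=\frac1{2(1-s)}-1$, then
$$
p=(0.4+0.24x,\ 0.2+0.08x),\qquad \delta_R=-0.016x,\qquad \delta_Q=0.144x .
$$
Neither ratio is identified, so this example lies in the middle regime.

For comparison, consider a predictor that satisfies cEO at the working strength and flags tutored and untutored failures at the same rate. It has $t_a=\tilde t$ and $f_a=\tilde t-\tilde J(1-\tilde p_a)/(1-p_a)$. The table gives $\mathrm{UF}/|\tilde J|$.

| True strength $s$ | 0.40 | 0.45 | 0.55 | 0.60 |
|---|---|---|---|---|
| Comparison predictor | 0.046 | 0.026 | 0.035 | 0.085 |
| Doubly robust predictor | 0.0048 | 0.0013 | 0.0016 | 0.0071 |

This robustness has a cost. By (3), tutored failures are flagged at rate $\tilde t-0.72\tilde J/o_a$ and untutored failures at rate $\tilde t+0.72\tilde J/(1-o_a)$. These rates differ by $3\tilde J$, so $\tilde J\le\frac13$ however good the covariates are. By Theorem 5(a), every learner that beats the root-$m$ rate faces the same asymptotic limit at the working values.

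### 6.2 Trimmed cases

The child welfare analysis in [10] removes about 20% of calls because they are almost always screened in. Consider a stylized version in which a share $\tau$ of each group is trimmed and $W$ records trimming. Outcomes are identified among retained cases. Of the trimmed cases we assume only that their average need rate $z$ is the same in both groups.

The groups are coupled. B2 holds as soon as a binary score is informative among each group's retained cases. If the working need rates come from a candidate with value $\tilde z$, then $\alpha=\beta=\tau(z-\tilde z)$.

Take a predictor that satisfies cEO under that candidate, with rates $\tilde f,\tilde t$. It meets (3) if it flags the trimmed cases of group $a$ with probability
$$
(1-\tilde p_a)\,\tilde t+\tilde p_a\,\tilde f .
$$
Its difference in false negative rates over *all* calls is then
$$
\Delta^-=\frac{\tilde J\,\tau^2(z-\tilde z)^2\,(\tilde p_0-\tilde p_1)}{p_0p_1}.
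$$
This is quadratic in the trimmed share, as is $\Delta^+$, even with no experiment.

## 7 Discussion and conclusion

Counterfactual error rates can be equalized without being known. Given identified signal, exact cEO requires one identified ratio. When the need rates are separated, a weaker link between the groups makes unfairness a product of two errors. This reduces the experiment from order $1/\epsilon^2$ to order $1/\epsilon$ subjects, which matters when subjects are denied an intervention they may need.

These guarantees depend on the sensitivity model being correct, and an assumption that couples the groups is substantive. The loss $L_{\rm dr}$ can be well above that of the best fair predictor with known error rates. The predictor also generally needs more than a binary score at runtime. Our analysis is confined to two groups, a binary outcome and convex models.

## A Proofs of propositions

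We repeatedly use the fact that the flag rate
$$
\mathbb E_a[h]=p_at_a+(1-p_a)f_a\tag{5}
$$
does not depend on the candidate.

### Proof of Proposition 1 (Error rates)

Dividing the second equation of (3) by $p_a$ gives $t_a$. Subtracting the second equation from the first and using (2),
$$
\mathbb E_a[h(1-\mu)]=\tilde f(1-p_a)-\tilde J(p_a-\tilde p_a-\alpha\tilde p_a)=\tilde f(1-p_a)-\tilde J\beta(1-\tilde p_a).
$$
Dividing by $1-p_a$ gives $f_a$. ∎

### Proof of Proposition 2 (First-order characterization)

Put $\tilde p=p(\mu^\circ)$, $v=\mu-\mu^\circ$ and $\mu^r=\mu^\circ+rv$. Let $t_a^\circ,f_a^\circ$ be the rates under $\mu^\circ$. Since $\mathbb E_a[(h-t_a^\circ)\mu^\circ]=0$ and $\mathbb E_a[(h-f_a^\circ)(1-\mu^\circ)]=0$, every predictor satisfies
$$
t_a(h,\mu^r)=t_a^\circ+\frac{r\,\mathbb E_a[(h-t_a^\circ)v]}{p_a(\mu^r)},\qquad
f_a(h,\mu^r)=f_a^\circ-\frac{r\,\mathbb E_a[(h-f_a^\circ)v]}{1-p_a(\mu^r)}.\tag{6}
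$$
The derivatives $\dot t_a,\dot f_a$ at $r=0$ therefore obey
$$
\tilde p_a\dot t_a+(1-\tilde p_a)\dot f_a=-(t_a^\circ-f_a^\circ)(p_a(\mu)-\tilde p_a).
$$

By hypothesis, $t_a^\circ,f_a^\circ,\dot t_a,\dot f_a$ do not depend on $a$. Call them $\tilde t,\tilde f,\dot t,\dot f$. The system (2) is nonsingular, so $\dot t=-\tilde J\alpha(\mu)$. Hence
$$
\mathbb E_a[(h-\tilde t)\mu]=\mathbb E_a[(h-\tilde t)v]=\tilde p_a\dot t=-\tilde J\tilde p_a\alpha(\mu).
$$
This is the second equation of (3). The first is (5) under $\mu^\circ$. ∎

### Proof of Proposition 3 (Existence)

(a) Fix $a$ and $\mu,\mu'\in\mathcal M$. Put $N=\mathbb E_a|\mu-\mu'|$ and $d_b=p_b(\mu)-p_b(\mu')$ for $b=0,1$. Then $|d_a|\le N$, and (3) gives
$$
|\tilde J|\,\tilde p_a\,|\alpha(\mu)-\alpha(\mu')|=|\mathbb E_a[(h-\tilde t)(\mu-\mu')]|\le N.
$$
By the definition of $\alpha$,
$$
(\tilde p_0-\tilde p_1)(\alpha(\mu)-\alpha(\mu'))=(1-\tilde p_1)d_0-(1-\tilde p_0)d_1.
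$$
Solving for $d_{1-a}$ bounds it by a constant times $N$.

(b) Fix $a$. By convexity, $V=\{\lambda(\mu-\mu'):\lambda\ge0,\ \mu,\mu'\in\mathcal M\}$ is a vector space. Consider the map that sends the restriction of $v\in V$ to group $a$ to the number $\mathbb E_{1-a}[v]$. Coupling says that this is a well-defined linear functional, bounded in the $L^1$ norm of group $a$.

By the Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$, there is a bounded $k$ with $\mathbb E_a[kv]=\mathbb E_{1-a}[v]$ on $V$. Thus $\mathbb E_a[k\mu]=p_{1-a}(\mu)+c_0$ on $\mathcal M$, for a constant $c_0$.

Associate to a function $g$ on group $a$ the pair $(\mathbb E_a[g],\ \mu\mapsto\mathbb E_a[g\mu])$. The functions $g^0,g^1,1,k$ give
$$
(1,0),\qquad(1,1),\qquad(1,p_a),\qquad(\mathbb E_a[k],\ p_{1-a}+c_0).
$$
Linear combinations therefore produce any number paired with any affine function of $p(\mu)$, and the coefficients can be taken linear in the target's coefficients. The right sides of (3) form such a pair, with coefficients smooth in $\tilde p$. This defines $g_{\tilde p}$ on each group, with the stated regularity. The last claim follows from linearity of (3). ∎

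## B Proofs of theorems

### B.1 Theorem 1 (Product formula)

(a) By Proposition 1,
$$
t_1-t_0=\tilde J\alpha\Big(\frac{\tilde p_0}{p_0}-\frac{\tilde p_1}{p_1}\Big)=\frac{\tilde J\alpha\,\delta_R}{p_0p_1},\qquad
f_0-f_1=-\frac{\tilde J\beta\,\delta_Q}{(1-p_0)(1-p_1)}.
$$
Substitute the definitions of $\alpha$ and $\beta$.

(b) Let $u$ be the maximum on the left. Primes and bars refer to $\mu'$ and $\bar\mu$. With $\lambda_a=p_a/(p_a+p_a')$, we have $\bar t_a=\lambda_at_a+(1-\lambda_a)t_a'$. For $b=1-a$, it follows that
$$
\bar t_a-\bar t_b=\lambda_b(t_a-t_b)+(1-\lambda_b)(t_a'-t_b')+(\lambda_a-\lambda_b)(t_a-t_a').
$$
Hence $|\lambda_a-\lambda_b|\,|t_a-t_a'|\le2u$. Since
$$
|\lambda_0-\lambda_1|=\frac{|\delta_R|}{(p_0+p_0')(p_1+p_1')}\ge\frac{|\delta_R|}4,
$$
we obtain $|\delta_R|\,|t_a-t_a'|\le8u$. The same argument applied to $1-\mu$ and $1-\mu'$ gives $|\delta_Q|\,|f_a-f_a'|\le8u$.

Put $d_a=p_a'-p_a$. Equating (5) under $\mu$ and $\mu'$ gives
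$$
p_a'(t_a'-t_a)+(1-p_a')(f_a'-f_a)=-J_ad_a .
$$
Therefore $|J_a|\,|d_a|\min\{|\delta_R|,|\delta_Q|\}\le8u$ for both groups.

Finally, $\delta_R=p_0d_1-p_1d_0$ and $\delta_Q=(1-p_1)d_0-(1-p_0)d_1$, so
$$
\max\{|\delta_R|,|\delta_Q|\}\le|d_0|+|d_1|.\tag{7}
$$
Choosing $a$ to maximize $|d_a|$ gives $|J_a|\,|\delta_R\delta_Q|\le16u$. ∎

### B.2 Theorem 2 (Exact cEO)

**Lemma 1.** *If neither ratio is identified, then for every $\mu\in\mathcal M$ there is $\mu'\in\mathcal M$ for which both ratio errors at $(p(\mu),p(\mu'))$ are nonzero.*

*Proof.* Both errors are affine in $\mu'$, and neither vanishes identically. Choose $\mu_1$ with $\delta_R\ne0$ and $\mu_2$ with $\delta_Q\ne0$. If neither choice works, then $\delta_Q=0$ at $\mu_1$ and $\delta_R=0$ at $\mu_2$, so their midpoint works. ∎

**Proof of the theorem.** (a) Suppose neither ratio is identified. Apply Lemma 1 at a candidate under which the predictor is informative. Theorem 1(b) then gives positive unfairness somewhere in $\mathcal M$.

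(b) Let $p^\circ$ be the need rates of any candidate in $\mathcal M$, and let $c>0$ be small. If $R$ is identified, take $h=\frac12+c\,p_A^\circ g^1$. Then
$$
f_a=\tfrac12,\qquad t_a=\tfrac12+c\,p_a^\circ/p_a,\tag{8}
$$
and $p_a^\circ/p_a$ does not depend on $a$.

If $Q$ is identified, take $h=\frac12-c(1-p_A^\circ)g^0$. Then $t_a=\frac12$ and $f_a=\frac12-c(1-p_a^\circ)/(1-p_a)$, which again does not depend on $a$.

(c) One inclusion is Proposition 2. The other is Theorem 1(a), because one ratio error vanishes throughout $\mathcal M$. ∎

### B.3 Theorem 3 (Unfairness and loss gap)

**Lemma 2.** *Suppose $(h,\tilde f,\tilde t)$ solves a homogeneous linear system that $(1,1,1)$ also solves, with $\tilde f,\tilde t\in[0,1]$ and $-\eta\le h\le1+\eta$. Then there is a solution with all components in $[0,1]$ within $\eta$ of it in the supremum norm.*

*Proof.* Apply $x\mapsto(x+\eta)/(1+2\eta)$ to each component. This maps $[-\eta,1+\eta]$ onto $[0,1]$ and moves each point by at most $\eta$. ∎

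**Proof of the theorem.** Let $N_a$ be the number of subjects from group $a$. Given $N_a$, that group's sample mean has mean squared error at most $1/(2(N_a+1))$. For binomial $N_a$, we have $\mathbb E[1/(N_a+1)]\le1/(m\,\mathbb P(A=a))$. Moving to a nearest point of $\mathcal P_\gamma$ at most doubles the Euclidean distance to $p$. Hence
$$
\mathbb E_\mu\|\hat p-p\|^2\le\frac{2}{m\,\mathbb P(A=0)\,\mathbb P(A=1)}.\tag{9}
$$
Theorem 1(a) and (7) give $\mathrm{UF}(\hat h,\mu)\le2\gamma^{-3}\|\hat p-p\|^2$. This proves the first claim.

By Proposition 1, the true and nominal rates of $\hat h$ differ by $O(\|\hat p-p\|)$, uniformly over $\mathcal M$. Therefore $L(\hat h,\mu)=\Lambda(\hat p)+O(\|\hat p-p\|)$. By (9), it remains to show that $\Lambda$ is Lipschitz on $\mathcal P_\gamma$.

Let $(h,\tilde f,\tilde t)$ be optimal at $\tilde p$, and let $\tilde p'$ be another point of $\mathcal P_\gamma$. The function $h+\tilde J(g_{\tilde p'}-g_{\tilde p})$ solves (3) at $\tilde p'$ with the same nominal rates. By Proposition 3(b) and compactness, it leaves $[0,1]$ by at most $O(\|\tilde p-\tilde p'\|)$. Lemma 2 gives $\Lambda(\tilde p')\le\Lambda(\tilde p)+O(\|\tilde p-\tilde p'\|)$. Exchanging the two points completes the proof. ∎

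### B.4 Theorem 4 (Estimated sensitivity model)

By linear independence, the numbers $\mathbb E_a[g],\mathbb E_a[gb_0],\dots,\mathbb E_a[gb_d]$ can be prescribed freely, which gives B2. Also $\kappa\mapsto\mathbb E_a|\sum_{i\geq1}\kappa_ib_i|$ is a norm on $\mathbb R^d$, which gives coupling.

The constraints have the form $Bh=c(\tilde p,\tilde f,\tilde t)$, where $B$ has full row rank. The estimated $\hat B$ and $\hat c$ are within $O_{\mathbb P}(\rho_n)$ of $B$ and $c$, uniformly over $\mathcal P_\gamma\times[0,1]^2$. The same holds for the objective. With probability tending to one, $\hat B$ has a right inverse whose norm is bounded by a constant. Both systems are homogeneous in $(h,\tilde f,\tilde t)$ and are solved by $(1,1,1)$.

A feasible triple for either system has residual $O_{\mathbb P}(\rho_n)$ in the other. Remove the residual with the other system's right inverse and apply Lemma 2. This gives a feasible triple for the other system at distance $O_{\mathbb P}(\rho_n)$.

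Consequently, the estimated optimal value is $\Lambda(\hat p)+O_{\mathbb P}(\rho_n)$. Moreover, $\hat h$ is within $O_{\mathbb P}(\rho_n)$ of a predictor that is doubly robust at $\hat p$ and has nominal loss $\Lambda(\hat p)+O_{\mathbb P}(\rho_n)$. Error rates are 1-Lipschitz in the supremum norm, so the bounds of §B.3 give both conclusions. ∎

### B.5 Theorem 5 (Lower bounds)

For $\mu\in\mathcal M$, write $\mu^r=\mu^\circ+r(\mu-\mu^\circ)$. Let $\mathbb P_r$ be the law of the experiment and the learner's randomization under $\mu^r$.

**Lemma 3.** *Let $0\le r_m\le m^{-1/2}$ and $a_m>0$. Along any subsequence on which $a_mu_m\to0$, we have $a_m\mathrm{UF}(\hat h_m,\mu^{r_m})\to0$ in $\mathbb P_0$-probability.*

*Proof.* Suppose $\zeta\le\mu^\circ\le1-\zeta$. For $r\le\frac12$, we have $\mu^r(1-\mu^r)\ge\zeta/4$. The one-observation likelihood ratio of $\mu^\circ$ to $\mu^r$ therefore has second moment, under $\mu^r$, equal to
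$$
1+\mathbb E\Big[\frac{(\mu^\circ-\mu^r)^2}{\mu^r(1-\mu^r)}\Big]\le1+\frac{4r^2}{\zeta}.
$$
For $m\geq4$, independence and Cauchy–Schwarz give $\mathbb P_0(E)^2\le e^{4/\zeta}\,\mathbb P_{r_m}(E)$ for every event $E$. Now apply Markov's inequality under $\mathbb P_{r_m}$. ∎

**Proof of the theorem.** In each part, suppose the conclusion fails, and pass to a subsequence on which the scaled unfairness tends to zero. Put $r=m^{-1/2}$. Convergence in probability refers to $\mathbb P_0$.

(a) Let $\bar h_m=\mathbb E_{\mu^\circ}\hat h_m$ be the predictor averaged over the experiment. Along a further subsequence, $\bar h_m$ converges weakly in $L^2$ to a predictor $h$. The loss is continuous and affine in the predictor, so $L(h,\mu^\circ)\le\ell$.

Fix $\mu\in\mathcal M$. By (6), uniformly over predictors $g$,
$$
\Delta^\pm(g,\mu^r)=\Delta^\pm(g,\mu^\circ)+r\,\dot\Delta^\pm(g)+O(r^2).
$$
Here $\Delta^\pm(\cdot,\mu^\circ)$ and $\dot\Delta^\pm$ are continuous linear functionals on $L^2$.

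By Lemma 3, both $\Delta^\pm(\hat h_m,\mu^r)$ and $\Delta^\pm(\hat h_m,\mu^\circ)$ are $o_{\mathbb P}(r)$. Hence $\dot\Delta^\pm(\hat h_m)\to0$ in probability. These variables are bounded, so their means also tend to zero. By linearity and weak convergence,
$$
\Delta^\pm(h,\mu^\circ)=\dot\Delta^\pm(h)=0.
$$
This holds for every $\mu$, so Proposition 2 shows that $h$ is doubly robust at $p(\mu^\circ)$. Thus $\ell\ge L_{\rm dr}(\mu^\circ)$, a contradiction.

(b) Comparing any predictor $g$ with the constant predictor $f_a(g,\mu^\circ)$ in (1) gives, for each $a$,
$$
L(g,\mu^\circ)\ge L_{\rm const}(\mu^\circ)-|J_a(g,\mu^\circ)|-\mathrm{UF}(g,\mu^\circ).\tag{10}
$$
Choose $\mu$ by applying Lemma 1 at $\mu^\circ$. The product of the ratio errors between $\mu^\circ$ and $\mu^r$ is then a nonzero constant times $r^2=1/m$.

By Lemma 3, the unfairness of $\hat h_m$ is $o_{\mathbb P}(1/m)$ under each of $\mu^\circ$, $\mu^{r/2}$ and $\mu^r$. Theorem 1(b) gives $\min_a|J_a(\hat h_m,\mu^\circ)|\to0$ in probability. By (10) and bounded convergence, $\ell\ge L_{\rm const}(\mu^\circ)$, a contradiction.

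(c) By (5), every predictor $g$ satisfies, under every candidate,
$$
\big|\mathbb E_0[g]-\mathbb E_1[g]-J_0\,(p_0-p_1)\big|\le\mathrm{UF}.
$$
Choose $\mu$ with unequal need rates. Applying this inequality under $\mu^\circ$ and $\mu^r$ gives
$$
r\,|p_0(\mu)-p_1(\mu)|\,|J_0(\hat h_m,\mu^r)|\le\mathrm{UF}(\hat h_m,\mu^\circ)+\mathrm{UF}(\hat h_m,\mu^r).
$$
The right side is $o_{\mathbb P}(r)$ by Lemma 3. By (6), $J_0(\hat h_m,\mu^\circ)=J_0(\hat h_m,\mu^r)+O(r)$, which therefore tends to zero in probability. Again (10) gives a contradiction. ∎

### B.6 Theorem 6 (Size of the experiment)

**Upper bounds.** Let $c>0$ be a sufficiently small constant.

- If a ratio is identified, the predictor constructed in the proof of Theorem 2(b) has $\mathrm{UF}=0$ and $J\ge c\gamma$ throughout $\mathcal M$.
- If the groups are coupled, use $\frac12+c\,g_{\hat p}$. This is a predictor because $g_{\tilde p}$ is uniformly bounded on $\mathcal P_\gamma$. By Theorem 1(a), Proposition 1 and (9), it has $\mathbb E_\mu\mathrm{UF}=O(1/m)$ and $\mathbb E_\mu J=c+O(m^{-1/2})$.
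- Otherwise, use $\frac12+c\,\hat p_Ag^1$. By (8) with $\hat p$ in place of $p^\circ$, and by (9), it has $\mathbb E_\mu\mathrm{UF}=O(m^{-1/2})$ and $\mathbb E_\mu J=c+O(m^{-1/2})$.

These estimates are uniform over $\mathcal M$, so the upper bounds hold for $j<c\gamma$.

**Lower bounds.** Let $\mu^\circ\in\mathcal M$ be bounded away from 0 and 1, and put $q=\mathbb E[\mu^\circ]$. The quantity $m^*$ does not depend on the loss weights, so we may take $w^+=q$ and $w^-=1-q$. Then
$$
L(h,\mu^\circ)=q(1-q)\{1-J(h,\mu^\circ)\},\qquad L_{\rm const}(\mu^\circ)=q(1-q).
$$
Every sequence of learners with $\mathbb E_{\mu^\circ}J\ge j$ thus has $\ell<L_{\rm const}(\mu^\circ)$.

Let $U_m$ be the infimum of worst-case expected unfairness over learners that meet the requirement on $J$. Apply Theorem 5 to learners that come within $m^{-2}$ of this infimum.

If neither ratio is identified, Theorem 5(b) gives $\liminf mU_m>0$. If the groups are not coupled, Proposition 3(a) gives $L_{\rm dr}(\mu^\circ)=L_{\rm const}(\mu^\circ)$, so Theorem 5(a) gives $\liminf\sqrt m\,U_m>0$.

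Since $U_m$ is nonincreasing, in these two cases it is bounded below for all $m\ge0$ by a positive constant times $(m+1)^{-1}$ and $(m+1)^{-1/2}$, respectively. The lower bounds on $m^*(\epsilon,j)$ follow. ∎
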